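\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\zerov}{\mathbf{0}}
\newcommand{\thetav}{\boldsymbol{\theta}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\trasp}{\mathsf{T}}
\newcommand{\reg}{\mathrm{regret}_T}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Regret of Active Multiple Kernel Learning:\\ A Counterexample and a Short Proof\\ of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
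\maketitle

\begin{abstract}
Active multiple kernel learning (AMKL) saves labels by skipping samples on which its kernel predictors agree. The main theorem of Hong and Chae (arXiv:2005.03188) asserts that AMKL has regret $\Oc(\sqrt{T})$, with or without adaptive kernel selection (AKS). We show that this theorem is false as stated: both algorithms have linear regret on a periodic stream that satisfies all of its assumptions. We then prove a corrected theorem. Suppose that each proposed skip is overruled with a fixed positive probability, the resulting update is importance weighted, and the kernel subset is redrawn at every time. Then the regret is $\Oc(\sqrt{T})$ with high probability on every stream. The proof consists of one telescoping lemma and one martingale, and needs only three of the five original assumptions. It contains the original theorem for fully labeled data, at full strength, as a special case. We also give valid bounds for the unmodified active algorithms.
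\end{abstract}

\section{Introduction}

Kernel methods turn the learning of a nonlinear function into a linear problem, at the price of choosing a kernel. Online multiple kernel learning (OMKL) makes this choice from the data, by training one predictor per kernel and combining the predictions. With random features (RF) \cite{rahimi}, each predictor is a vector of fixed dimension. The Raker algorithm \cite{shen} trains these vectors by online gradient descent (OGD) \cite{zinkevich} and combines them by exponential weights \cite{littlestone,cbl}. Its regret over $T$ samples is $\Oc(\sqrt{T})$.

When labels are costly, one wants the same guarantee from fewer of them. One approach is to skip a label whenever the predictors nearly agree. Zhao, Hoi, and Zhuang \cite{zhao} studied this rule for prediction with expert advice. Hong and Chae \cite{hong} used a rule of this kind in OMKL, together with a cap $M$ on consecutive skips, and called the result active multiple kernel learning (AMKL). They also introduced a randomized adaptive kernel selection (AKS). They state $\Oc(\sqrt{T})$ regret for the fully labeled OMKL-AKS \cite[Thm.~1]{hong} and, as their main result, for AMKL and AMKL-AKS \cite[Thms.~2 and~3]{hong}. The analysis uses six lemmas and an auxiliary ``virtual'' algorithm. All our references to that work are to its arXiv version.

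A second approach is to request labels at random and divide each observed loss by the probability of observing it. This is the label efficient forecaster of Cesa-Bianchi, Lugosi, and Stoltz \cite{cls}, in a model due to Helmbold and Panizza \cite{helmbold}; see also importance weighted active learning \cite{iwal}. Closest to the correction below are \cite{hoeven}, where gradients are weighted in this way, and \cite{castro}, where the request probability grows with the disagreement among experts.

{\bf Our contributions:} We set out to simplify the proof of the main theorem of \cite{hong}, but no proof of that statement can exist. Theorem~\ref{thm:false} gives a counterexample for every kernel dictionary and every choice of parameters. The reason is that predictors trained on the same labels can agree with each other and all be wrong. Theorem~\ref{thm:main} recovers the claimed conclusion, against the same comparator and under fewer assumptions, for a randomized version of the algorithms. Its short proof also establishes \cite[Thm.~1]{hong} for the original OMKL-AKS, with the original constants. Theorem~\ref{thm:orig} gives guarantees for the unmodified active algorithms. Importance weighting and the one-step inequalities for OGD and exponential weights are standard, and we claim no novelty for them. What we add is the counterexample and a single argument that covers label selection and kernel selection together.

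Section~\ref{sec:pre} fixes the model and the tools, and Section~\ref{sec:methods} describes the algorithms. Section~\ref{sec:regret} states and proves the results. Section~\ref{sec:con} concludes.

{\em Notations:} Vectors are set in bold, $\|\cdot\|$ is the Euclidean norm, and $[n]=\{1,\dots,n\}$. For a distribution $p$ on $[P]$, we write $p(\Vc)=\sum_{i\in\Vc}p(i)$. Logarithms are natural.

\section{Preliminaries}\label{sec:pre}

The dictionary has $P$ kernels. Kernel $i$ is represented by frequencies $\vv_{i,1},\dots,\vv_{i,D}\in\RR^d$ and the feature map
\begin{equation*}
\zv_i(\xv)=\frac{1}{\sqrt{D}}\Big((\sin\vv_{i,k}^{\trasp}\xv)_{k\in[D]},\,(\cos\vv_{i,k}^{\trasp}\xv)_{k\in[D]}\Big)\in\RR^{2D}.
\end{equation*}
The frequencies are sampled in advance, and our results hold for each realization of them. Note that $\ev=\zv_i(\zerov)$ is a unit vector that does not depend on $i$.

The stream $(\xv_t,y_t)_{t\in[T]}$ is an arbitrary fixed sequence. Streams that react to the learner are treated in Appendix~\ref{app:adaptive}. At time $t$ the learner sees $\xv_t$, predicts $\hat y_t$, and may then request $y_t$. Given a loss $\Lc$ and compact sets $\Theta_i\subset\RR^{2D}$, its regret is
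\begin{equation}\label{eq:regret}
\reg=\sum_{t=1}^T\Lc(\hat y_t,y_t)-\min_{\substack{i\in[P]\\ \thetav\in\Theta_i}}\sum_{t=1}^T\Lc(\thetav^{\trasp}\zv_i(\xv_t),y_t).
\end{equation}
As in \cite{hong}, both sums include the unlabeled times.

Our three theorems rely on only two outside facts \cite[App.~A]{cbl}.
\begin{itemize}
\item {\em Hoeffding's lemma.} If $Z$ takes values in an interval of length $c$, then $\log\EE e^{sZ}\le s\EE Z+s^2c^2/8$ for all real $s$.
\item {\em Azuma--Hoeffding inequality.} Let $(\Fc_t)$ be a filtration and let $X_t$ be $\Fc_{t+1}$-measurable. Suppose that, given $\Fc_t$, the variable $X_t$ has mean zero and lies in an $\Fc_t$-measurable interval of length $c$. Then $\sum_{t=1}^TX_t\le c\sqrt{T\log(1/\delta)/2}$ with probability at least $1-\delta$.
\end{itemize}

\section{Methods}\label{sec:methods}

All the algorithms follow one template. They maintain kernel functions $f_{t,i}(\xv)=\thetav_{t,i}^{\trasp}\zv_i(\xv)$ and a distribution $p_t$ on $[P]$, starting from $\thetav_{1,i}=\zerov$ and $p_1(i)=1/P$. Using a subset $\Vc_t\subseteq[P]$, they predict
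\begin{equation}\label{eq:predict}
\hat y_t=\sum_{i=1}^Pq_t(i)f_{t,i}(\xv_t),\qquad q_t(i)=\frac{p_t(i)\mathbf{1}\{i\in\Vc_t\}}{p_t(\Vc_t)}.
\end{equation}
Let $\ell_{t,i}=\Lc(f_{t,i}(\xv_t),y_t)$. Let $\gv_{t,i}$ be the gradient of $\thetav\mapsto\Lc(\thetav^{\trasp}\zv_i(\xv_t),y_t)$ at $\thetav_{t,i}$, or a subgradient chosen by a fixed rule. We write $a_t=1$ if $y_t$ is requested and $a_t=0$ otherwise, with $a_t=0$ for $t\le0$. The updates use a weight $\omega_t\ge0$, which is zero when $a_t=0$.

{\em i) Local step:}
\begin{equation}\label{eq:local}
\thetav_{t+1,i}=\thetav_{t,i}-\eta_l\,\omega_t\,\gv_{t,i}.
\end{equation}

{\em ii) Global step:}
\begin{equation}\label{eq:global}
p_{t+1}(i)=\frac{p_t(i)\exp(-\eta_g\omega_t\ell_{t,i})}{\sum_jp_t(j)\exp(-\eta_g\omega_t\ell_{t,j})}.
\end{equation}

To {\em draw a subset} at time $t$, take a list $\Omega_t$ of subsets of $[P]$ in which every index occurs the same number $J_t\ge1$ of times. Then choose $\Vc_t$ to be the entry $\Wc$ of the list with probability $p_t(\Wc)/J_t$. The list may be random and may depend on the past, which covers the constructions in \cite{hong}. The list whose only entry is $[P]$ switches kernel selection off.

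\subsection{The Algorithms of Hong and Chae}

OMKL-AKS draws a subset at every time and has $\omega_t=a_t=1$.

The active algorithms use a {\em selection criterion} with parameters $\eta_c>0$ and $M\ge1$. It holds at time $t$ if $a_{t-1}+\dots+a_{t-M}\neq0$ and
\begin{equation}\label{eq:conf}
\max_{j\in[P]}\sum_{i\in\Vc_t}p_t(i)\Lc\big(f_{t,i}(\xv_t),f_{t,j}(\xv_t)\big)\le\eta_c.
\end{equation}
AMKL-AKS skips the label exactly when the criterion holds,\footnote{We follow \cite[Algorithm~2]{hong}. The highlighted sentence stating the criterion in \cite[Sec.~III-B]{hong} has $a_t=1$ where the algorithm and the surrounding text have $a_t=0$.} and uses $\omega_t=a_t$. It draws a subset if $t=1$ or $a_{t-1}=1$, and otherwise keeps $\Vc_t=\Vc_{t-1}$. AMKL is the case $\Vc_t=[P]$.

\subsection{The Corrected Algorithm}

Algorithm~\ref{alg} keeps the selection criterion, but overrules each proposed skip with probability $\rho$ and gives such a sample the weight $1/\rho$. It also draws a subset at every time, which costs no label. For $\rho=1$ it is exactly OMKL-AKS.

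\begin{algorithm}[h]
\caption{Randomized AMKL-AKS}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} $\eta_l,\eta_g,\eta_c>0$, $M\ge1$, $\rho\in(0,1]$.
\For{$t=1,\dots,T$}
\State Receive $\xv_t$, draw $\Vc_t$, and predict by (\ref{eq:predict}).
\State Set $\pi_t=\rho$ if the criterion holds, and $\pi_t=1$ if not.
\State Request $y_t$ with probability $\pi_t$, using a fresh coin.
\State Apply (\ref{eq:local}) and (\ref{eq:global}) with $\omega_t=a_t/\pi_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm still never skips more than $M$ labels in a row. It requests a label when (\ref{eq:conf}) fails, when the cap is reached (at most $\lceil T/(M+1)\rceil$ times), and when a skip is overruled (at most $\rho T$ times in expectation).

\section{Regret Analysis}\label{sec:regret}

In our notation, the assumptions of \cite{hong} are the following.
\begin{itemize}
\item {\bf (a1)} $\Lc$ is symmetric and convex in its first argument, and $\Lc(\thetav^{\trasp}\zv_i(\xv_t),y_t)\in[0,\ell_u]$ for $\thetav\in\Theta_i$.
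\item {\bf (a2)} The iterates $\thetav_{t,i}$ lie in $\Theta_i$, which has diameter at most $C$.
\item {\bf (a3)} On $\Theta_i$, the subgradients of $\thetav\mapsto\Lc(\thetav^{\trasp}\zv_i(\xv_t),y_t)$ have norm at most $L$.
\item {\bf (a4)} For a constant $B>0$, a bound $\Lc(\thetav_{t,i}^{\trasp}\uv,\thetav_{t,j}^{\trasp}\uv)\le\epsilon$ at one unit input $\uv$ implies the bound $\epsilon B$ at every unit vector.
\item {\bf (a5)} $\Lc(u,w)\le\Lc(u,v)+\Lc(v,w)$ for all $u,v,w$.
\end{itemize}
If $\Theta_i$ is convex and contains $\zerov$, the iterates can be kept in it by projecting after (\ref{eq:local}). All our results hold with or without this projection.

The first result disproves \cite[Thms.~2 and~3]{hong}. It uses the absolute loss, which \cite{hong} names as an admissible example.

\begin{theorem}\label{thm:false}
Fix any dictionary, any $M\ge1$, and any $\eta_l,\eta_g,\eta_c>0$. Let $\Lc(u,y)=|u-y|$, and let each $\Theta_i$ be the ball about $\zerov$ of radius $R=\max\{1,\eta_l\}$. Consider the stream
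\begin{equation*}
\xv_t=\zerov,\qquad y_t=\begin{cases}+1,&t\equiv1\pmod{2(M+1)},\\-1,&\text{otherwise.}\end{cases}
\end{equation*}
Every run of AMKL or AMKL-AKS satisfies (a1)--(a5), with $\ell_u=R+1$, $C=2R$, $L=1$, and any $B>0$, and yet
\begin{equation*}
\reg\ge\frac{M}{M+1}\,T-2.
\end{equation*}
\end{theorem}

When $\eta_l=\Oc(1/\sqrt{T})$, we have $R=1$ for all large $T$, so these constants do not grow with $T$. To state the upper bounds, put
\begin{equation*}
A=\frac{C^2}{2\eta_l}+\frac{\log P}{\eta_g},\qquad\beta=\frac{\eta_lL^2}{2}+\frac{\eta_g\ell_u^2}{8},
\end{equation*}
and $\Delta=\ell_u\sqrt{T\log(1/\delta)/2}$ for $\delta\in(0,1)$. If $\eta_l$ and $\eta_g$ are constant multiples of $1/\sqrt{T}$, then $A$, $\beta T$, and $\Delta$ are all $\Oc(\sqrt{T})$.

\begin{theorem}\label{thm:main}
Under (a1)--(a3), for any $\eta_c$ and $M$, Algorithm~\ref{alg} satisfies
\begin{equation*}
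\reg\le A+\beta T/\rho^2+c_\rho\Delta
\end{equation*}
with probability at least $1-\delta$, where $c_1=1$ and $c_\rho=1+1/\rho$ for $\rho<1$. With the step sizes above, this is $\Oc(\sqrt{T})$ for every fixed $\rho>0$.
\end{theorem}

\begin{remark}
The case $\rho=1$ is \cite[Thm.~1]{hong}, with the same explicit bound as is derived there. The case $\rho<1$, without and with kernel selection, replaces \cite[Thms.~2 and~3]{hong}. Neither (a4) nor (a5) is needed.\hfill$\Diamond$
\end{remark}

\begin{theorem}\label{thm:orig}
Assume (a1)--(a3), and let $N$ be the number of skipped labels.
\begin{enumerate}
\item[(i)] AMKL satisfies $\reg\le A+\beta T+\ell_uN$. With probability at least $1-\delta$, AMKL-AKS satisfies $\reg\le A+\beta T+\Delta+2\ell_uN$.
\item[(ii)] If (a5) also holds, then AMKL satisfies
\begin{equation*}
\sum_{t=1}^T\big(\Lc(\hat y_t,y_t)-\ell_{t,j}\big)\le\frac{\log P}{\eta_g}+\frac{\eta_g\ell_u^2T}{8}+\eta_cN
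\end{equation*}
for every $j\in[P]$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:false}, the linear dependence on $N$ in (i) cannot be improved. Part (ii) has the form of the bound stated for expert advice in \cite[Thm.~4]{zhao}. With $\eta_g$ and $\eta_c$ of order $1/\sqrt{T}$, it shows that the unmodified AMKL is within $\Oc(\sqrt{T})$ of its best {\em learned} kernel function. Thus the failure of AMKL lies in the local step.

\subsection{Proof of Theorem~\ref{thm:false}}

All kernels see the same feature vector $\ev$ and start from $\zerov$. By induction, $\thetav_{t,i}=s_t\ev$ for a scalar $s_t$ that does not depend on $i$. Hence $\hat y_t=s_t$ whichever subset is used, and the left side of (\ref{eq:conf}) is zero. Labels are therefore requested exactly at the times $t\equiv1\pmod{M+1}$.

These labels alternate between $+1$ and $-1$. A label $+1$ moves $s_t$ from $0$ to $\eta_l$, and the next requested label moves it back to $0$. The loss is differentiable at each of these updates. Since $s_t\in\{0,\eta_l\}$, assumption (a2) holds. Assumption (a4) holds because the vectors $\thetav_{t,i}$, $i\in[P]$, coincide. Assumptions (a1), (a3), and (a5) are immediate for the absolute loss.

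When $y_t=+1$ the prediction is $0$, and when $y_t=-1$ it is nonnegative. So the learner loses at least $T$ in total. The comparator $\thetav=-\ev$ always predicts $-1$, and its total loss is
\begin{equation*}
2\left\lceil\frac{T}{2(M+1)}\right\rceil\le\frac{T}{M+1}+2.
\end{equation*}
Subtracting proves the theorem.\hfill$\blacksquare$

\begin{remark}(The faulty step)
The same stream refutes \cite[Lemma~3]{hong}, which asserts that OGD keeps its regret bound, up to a factor $M+1$, when at most $M$ consecutive updates are omitted. The proof in \cite[App.~B]{hong} expands a later iterate as though a gradient step had been taken at an unlabeled time $t_{\ell_j}$. The algorithm takes no such step.\hfill$\Diamond$
\end{remark}

\begin{remark}(Noise-free labels do not help)
Take $\xv'$ such that $\zv_1(\xv')$ is not parallel to $\ev$, and a unit vector $\thetav^\circ\perp\ev$ with $b=(\thetav^\circ)^{\trasp}\zv_1(\xv')>0$. Present $(\zerov,0)$ when $t\equiv1\pmod{M+1}$ and $(\xv',b)$ otherwise. Then $\thetav^\circ$ fits every label exactly. If the subgradient at zero error is taken to be zero, all iterates stay at $\zerov$ and the regret is $b\lfloor MT/(M+1)\rfloor$. For the squared loss the same holds with $b^2$ in place of $b$.\hfill$\Diamond$
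\end{remark}

\begin{remark}(Why the correction is randomized)
Keep $\xv_t=\zerov$ and the loss and comparators of Theorem~\ref{thm:false}. Every deterministic learner has, for some label sequence, regret at least the number $N$ of labels that it skips. To see this, answer each request with $-1$ if $\hat y_t>0$ and with $+1$ otherwise, and let $S$ be the sum of the answers. Set all skipped labels to a common value $\sigma\in\{-1,1\}$, which does not affect the run. Averaged over $\sigma$, the learner loses at least $1$ at every time. The comparator $\sigma\ev$ loses $T-\sigma S-N$, whose average is $T-N$. So one of the two signs gives regret at least $N$.\hfill$\Diamond$
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\bar\ell_t=\sum_ip_t(i)\ell_{t,i}$ and $m_t=\sum_iq_t(i)\ell_{t,i}$. By convexity, $\Lc(\hat y_t,y_t)\le m_t$. We need one lemma, which holds on every run, however the weights are chosen.

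\begin{lemma}\label{lem}
Under (a1)--(a3), for any weights $\omega_t\ge0$, any $i\in[P]$, and any $\thetav\in\Theta_i$,
\begin{equation*}
\sum_{t=1}^T\omega_t\big(\bar\ell_t-\Lc(\thetav^{\trasp}\zv_i(\xv_t),y_t)\big)\le A+\beta\sum_{t=1}^T\omega_t^2.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lem}.
\end{IEEEproof}

Let $\ell_t^\star$ be the loss at time $t$ of a minimizer in (\ref{eq:regret}). It depends only on the stream and the feature maps. Let $\Fc_t$ contain everything determined before $\Vc_t$ is chosen, including $\Omega_t$ and $(\xv_t,y_t)$. Both random choices at time $t$ are unbiased. For the subset,
\begin{equation}\label{eq:unbiased}
\EE[q_t(i)\mid\Fc_t]=\sum_{\Wc\in\Omega_t:\,i\in\Wc}\frac{p_t(\Wc)}{J_t}\cdot\frac{p_t(i)}{p_t(\Wc)}=p_t(i).
\end{equation}
For the label, $\EE[\omega_t\mid\Fc_t,\Vc_t]=\pi_t/\pi_t=1$. Therefore
\begin{equation*}
X_t=(m_t-\ell_t^\star)-\omega_t(\bar\ell_t-\ell_t^\star)
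\end{equation*}
has mean zero given $\Fc_t$. Given $\Fc_t$, its first term lies in an interval of length $\ell_u$. Its second term lies in an interval of length $\ell_u/\rho$, and is constant if $\rho=1$. By Lemma~\ref{lem} with $\omega_t\le1/\rho$, and by the Azuma--Hoeffding inequality,
\begin{align*}
\reg&\le\sum_{t=1}^T(m_t-\ell_t^\star)=\sum_{t=1}^T\omega_t(\bar\ell_t-\ell_t^\star)+\sum_{t=1}^TX_t\\
&\le A+\beta T/\rho^2+c_\rho\Delta
\end{align*}
with probability at least $1-\delta$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:orig}}

For (i), apply Lemma~\ref{lem} with $\omega_t=a_t$, and bound the term of each skipped time by $\ell_u$. This gives
\begin{equation*}
\sum_{t=1}^T(\bar\ell_t-\ell_t^\star)\le A+\beta T+\ell_uN.
\end{equation*}
For AMKL we have $m_t=\bar\ell_t$, and the claim follows. For AMKL-AKS, let $d_t\in\{0,1\}$ indicate that a subset is drawn at time $t$. It is $\Fc_t$-measurable and vanishes at most $N$ times. By (\ref{eq:unbiased}), the Azuma--Hoeffding inequality applies to $d_t(m_t-\bar\ell_t)$ with $c=\ell_u$. Hence $\sum_t(m_t-\bar\ell_t)\le\Delta+\ell_uN$ with probability at least $1-\delta$, which proves (i).

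For (ii), at a skipped time, (a5) and (\ref{eq:conf}) give
\begin{equation*}
\bar\ell_t-\ell_{t,j}\le\sum_{i=1}^Pp_t(i)\Lc\big(f_{t,i}(\xv_t),f_{t,j}(\xv_t)\big)\le\eta_c.
\end{equation*}
The sum of $\bar\ell_t-\ell_{t,j}$ over the labeled times is bounded by (\ref{eq:hedge}) in Appendix~\ref{app:lem}, with $\omega_t=a_t$. Adding the two contributions proves (ii).\hfill$\blacksquare$

\section{Concluding Remarks}\label{sec:con}

Agreement among kernel functions justifies skipping an update of their combination weights. It does not justify skipping an update of the functions themselves, and for this reason the $\Oc(\sqrt{T})$ bounds claimed for AMKL and AMKL-AKS fail. Once the label weights and the kernel subsets are unbiased, the bound follows from one telescoping lemma and one martingale. Our counterexamples are worst-case streams and do not contradict the experiments in \cite{hong}. We have not tested the corrected algorithm on data, and we leave open which stochastic assumptions would give the unmodified algorithms $\Oc(\sqrt{T})$ regret.

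\appendices

\section{Proof of Lemma~\ref{lem}}\label{app:lem}

We use the usual one-step estimates for exponential weights \cite{cbl} and OGD \cite{zinkevich}. By (\ref{eq:global}) and Hoeffding's lemma,
\begin{equation*}
\log\frac{p_{t+1}(i)}{p_t(i)}\ge\eta_g\omega_t(\bar\ell_t-\ell_{t,i})-\frac{\eta_g^2\omega_t^2\ell_u^2}{8}.
\end{equation*}
By (\ref{eq:local}) and (a3), expanding the square gives
\begin{multline*}
\|\thetav_{t,i}-\thetav\|^2-\|\thetav_{t+1,i}-\thetav\|^2\\
\ge2\eta_l\omega_t\gv_{t,i}^{\trasp}(\thetav_{t,i}-\thetav)-\eta_l^2\omega_t^2L^2.
\end{multline*}
A projection onto a convex $\Theta_i$ can only increase the left side. Summed over $t$, the two left sides telescope to at most $\log P$ and $C^2$. Thus
\begin{align}
\sum_t\omega_t(\bar\ell_t-\ell_{t,i})&\le\frac{\log P}{\eta_g}+\frac{\eta_g\ell_u^2}{8}\sum_t\omega_t^2,\label{eq:hedge}\\
\sum_t\omega_t\gv_{t,i}^{\trasp}(\thetav_{t,i}-\thetav)&\le\frac{C^2}{2\eta_l}+\frac{\eta_lL^2}{2}\sum_t\omega_t^2.\label{eq:ogd}
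\end{align}
Convexity gives $\ell_{t,i}-\Lc(\thetav^{\trasp}\zv_i(\xv_t),y_t)\le\gv_{t,i}^{\trasp}(\thetav_{t,i}-\thetav)$, so adding (\ref{eq:hedge}) and (\ref{eq:ogd}) proves the lemma.\hfill$\blacksquare$

\section{Extension of Theorem~\ref{thm:main} to Adaptive Streams}\label{app:adaptive}

This appendix is not needed for the results above. Let $(\xv_t,y_t)$ depend on the history before time $t$, but not on the draws of $\Vc_t$ and $a_t$. The best comparator is now random, so we bound all comparators at once. Put
\begin{equation*}
r_t(i,\thetav)=\bar\ell_t-\ell_{t,i}+\gv_{t,i}^{\trasp}(\thetav_{t,i}-\thetav).
\end{equation*}
Convexity, (\ref{eq:hedge}), and (\ref{eq:ogd}) give
\begin{multline}\label{eq:adaptive}
\reg\le A+\beta T/\rho^2+\sum_t(m_t-\bar\ell_t)\\
+\max_{i\in[P],\,\thetav\in\Theta_i}\sum_t(1-\omega_t)r_t(i,\thetav).
\end{multline}
By (\ref{eq:unbiased}), the Azuma--Hoeffding inequality applies to the first sum with $c=\ell_u$. If $\rho=1$ the last term vanishes, so the bound for OMKL-AKS is unchanged.

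For $\rho<1$, observe that $r_t(i,\thetav)$ is the inner product of $(1,\thetav/C)$ with the $\Fc_t$-measurable vector $\hv_{t,i}=(r_t(i,\zerov),-C\gv_{t,i})$. These two vectors have norms at most $\sqrt2$ and $G=\ell_u+2LC$. The vectors $(1-\omega_t)\hv_{t,i}$ are martingale differences of norm at most $G/\rho$.

By \cite[Thm.~3.5]{pinelis}, a sum of $T$ martingale differences in a Euclidean space, each of norm at most $b$, has norm at least $s$ with probability at most $2\exp(-s^2/(2Tb^2))$. Allow failure probability $\delta/(2P)$ for each $i$, and $\delta/2$ for the first sum in (\ref{eq:adaptive}). Then, with probability at least $1-\delta$,
\begin{equation*}
\reg\le A+\frac{\beta T}{\rho^2}+\ell_u\sqrt{\frac{T}{2}\log\frac{2}{\delta}}+\frac{2G}{\rho}\sqrt{T\log\frac{4P}{\delta}}.
\end{equation*}
With the same step sizes, this is again $\Oc(\sqrt{T})$.\hfill$\blacksquare$

\end{document}
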